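\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\unit}[1]{\langle #1\rangle}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\ve}{\mathbf{e}}

\title{Supported Sparse Matrix Multiplication over Rings:\\
Exponent Below 1.5 for $d\ge n^{0.351}$ in the Low-bandwidth Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the low-bandwidth model, each of $n$ machines exchanges one $O(\log n)$-bit message per round. We consider $n\times n$ matrix products in which both factors, and the requested part of the result, have at most $d$ entries in every row and column. The positions of these entries are public (the supported setting).

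Gupta, Suomela, and Vahidi (2026) solved this problem over semirings in $O(d^{3/2})$ rounds. They asked whether the exponent can be lowered, in particular for $d<n^{2/3}$.

We show that it can be lowered for all $d\ge n^{0.351}$ over rings whose values fit in messages, such as finite rings of polynomial size and polynomially bounded integers. Our deterministic algorithm takes $O(d^{1.301})$ rounds for $d\ge n^{1/2}$ and $O(d^{1.189})$ rounds for $d\ge n^{2/3}$. The same bounds follow for every fixed finite semiring, including the Boolean one. We obtain no improvement for $d\le n^{0.35}$ or for general semirings.
\end{abstract}

\section{Introduction}\label{sec:intro}

There are two well-known ways to save communication in a large matrix product. One is \emph{sparsity}: zeros need not be sent. The other is \emph{algebra}: a machine can multiply linear combinations of blocks, as in Strassen's algorithm, and the unwanted terms cancel later. The two are hard to use together, because a combination of many sparse blocks is dense. This work is about the following question:
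\begin{quote}
Can cancellations save communication even if the product has no dense part?
\end{quote}

We study it in the low-bandwidth model, in the formulation of \cite{g22,g25,gsv}:
\begin{itemize}
\item There are $n$ machines, and each can send one word and receive one word in a round.
\item The $n\times n$ matrices $A$ and $B$ have at most $d$ nonzeros in any row or column.
\item At most $d$ entries in any row or column of $X=AB$ are requested.
\item All these positions are public. Only the values are revealed at runtime.
\end{itemize}
Brute force takes $O(d^2)$ rounds. After two earlier improvements \cite{g22,g25}, Gupta, Suomela, and Vahidi \cite{gsv} reached $O(d^{3/2})$ rounds with an algorithm that uses no cancellations. For $d\le n^{2/3}$ this is the best bound we know of, even over fields, and they asked whether the exponent $3/2$ can be reduced.

We show that \textbf{\boldmath over rings the exponent is below $3/2$ for all $d\ge n^{0.351}$}, provided that ring values fit in messages (Section~\ref{subsec:definitions}). For $d=n^\alpha$ and every fixed $\varepsilon>0$, our algorithm runs in $O(n^{\tau(\alpha)+\varepsilon})$ rounds, where
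\begin{equation}\label{eq:tau}
\tau(\alpha)=
\begin{cases}
\frac54(1+\alpha)-\sqrt{1+\alpha} & \text{if } 0\le\alpha\le \frac79,\\[2pt]
\alpha+\frac19 & \text{if } \frac79\le\alpha\le1.
\end{cases}
\end{equation}
We have $\tau(\alpha)<\frac32\alpha$ exactly when $\alpha>13-4\sqrt{10}=0.3508\ldots$

The idea is to pack the $nd$ entries of each matrix into a few dense arrays of side about $\sqrt{nd}$. Linear combinations then cause no fill-in. Packing creates many products that do not belong to $AB$, so we attach a public weight, zero or one, to every product. An ordinary fast matrix multiplication algorithm has no place for such weights. We treat them as a fourth argument of the product, and we split the resulting four-linear form into small jobs. The fourth argument costs no communication, since every machine knows it.

The improvement has limits. It uses subtraction, so it does not cover arbitrary semirings as \cite{gsv} does. It gives nothing new for $d\le n^{0.35}$. It also rests on an identity of constant size that we obtain from an existence theorem, and we do not claim that it is practical.

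\paragraph{Open questions for future work.}
The main question is whether $O(d^{3/2-\eta})$ rounds suffice over fields for some $\eta>0$ and \emph{all} $d$. Splitting the packed product as we do cannot beat $n^{1/4}d^{3/4}$ rounds (see the end of Section~\ref{sec:ub}). Thus a better identity could at most move the threshold from $n^{0.351}$ to $n^{1/3}$. Removing the support, the other question of \cite{gsv}, also remains open. Our weights depend on all three sparsity patterns.

\paragraph{Overview of prior work and the new results.}
Table~\ref{tab:bounds} compares the bounds over fields. The new bound is polynomially smaller than all earlier ones for every fixed $0.351\le\alpha<1$. At $d=n$ it meets the dense bound that follows from \cite{ckklps} and $\omega\le9/4$ \cite{openai}.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llcccc@{}}
\toprule
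& & \multicolumn{4}{c}{Exponent of $d$ when $d$ equals}\\
Result & Rounds & $n^{2/5}$ & $n^{1/2}$ & $n^{2/3}$ & $n^{7/9}$\\
\midrule
Dense multiplication \cite{ckklps,openai} & $O(n^{10/9+\varepsilon})$ & 2.778 & 2.223 & 1.667 & 1.429\\
Sparse multiplication \cite{cdkl} & $O(dn^{1/3})$ & 1.834 & 1.667 & 1.5 & 1.429\\
Gupta et al.\ (2022) \cite{g22} & $O(d^{1.907})$ & 1.907 & 1.907 & 1.907 & 1.907\\
Gupta et al.\ (2025) \cite{g25} & $O(d^{1.832})$ & 1.832 & 1.832 & 1.832 & 1.832\\
Gupta et al.\ (2026) \cite{gsv} & $O(d^{3/2})$ & 1.5 & 1.5 & 1.5 & 1.5\\
\midrule
\textbf{This work} & $O(n^{\tau(\alpha)+\varepsilon})$ & \textbf{1.417} & \textbf{1.301} & \textbf{1.189} & \textbf{1.143}\\
\bottomrule
\end{tabular}
\caption{Deterministic bounds with support, over fields whose elements fit in a message. Here $d=n^\alpha$, and exponents are rounded up.}
\label{tab:bounds}
\end{table}

Our algebraic tools come from earlier work. We use Strassen's duality theorem \cite{str88,zuiddam} and his degeneration of matrix multiplication to a diagonal \cite{str87}, in the language of hypergraph tensors \cite{vc}. We also use the polynomial multiplication method behind $\omega\le9/4$ \cite{openai}. Zhou \cite{zhou} extended that method to tensors with any number of legs and derived a quadratic constraint over fields; he reports independent work of Khoruzhii on complete graphs. We claim no novelty for this constraint. We prove it in full because we need it over the integers, where Li \cite{li} has noted that the bound $9/4$ still holds.

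Running a bilinear algorithm across machines goes back to \cite{ckklps} in this line of work, and random coloring is a standard way to partition triangles \cite{ps}. In the centralized setting, Alman and Vassilevska Williams \cite{avw} used cancellations to compute a sparse set of entries of a thin product; we do not use their algorithm. Our contribution is the reduction to products with public weights, the trade-off for splitting such products (Lemma~\ref{lem:identity}), and the resulting round complexity.

\section{Preliminaries}\label{sec:prelim}

We first fix the model, following \cite{gsv}, and then collect the tools.

\subsection{Model and Problem Definitions}\label{subsec:definitions}

There are $n\ge2$ machines that work in synchronous rounds. We write $[n]=\{1,\dots,n\}$.

\subparagraph{Computation and communication.}
In one round a machine can send one $O(\log n)$-bit message to any machine and receive one such message. We count only rounds. Local time and memory are unrestricted.

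\subparagraph{Problem.}
An instance has three masks $\bar A,\bar B,\bar X\subseteq[n]\times[n]$, each with at most $d$ marked positions in every row and column, where $d\in[n]$. The matrices $A$ and $B$ vanish outside $\bar A$ and $\bar B$. We must compute $X_{ik}=\sum_jA_{ij}B_{jk}$ for all $(i,k)\in\bar X$. Every machine starts with $O(d)$ input entries and reports $O(d)$ output entries.

\subparagraph{Supported setting.}
The masks, and the machines responsible for all input and output positions, are known to everyone before the values arrive.

\subparagraph{Rings and word size.}
The entries lie in a ring, which need not be commutative. Our messages are integer combinations, with coefficients of absolute value $n^{O(1)}$, of input entries or of products $A_{ij}B_{j'k}$. We say that \emph{values fit in messages} if these combinations have $O(\log n)$-bit encodings. This holds in every ring with $n^{O(1)}$ elements, and over $\Z$ if the inputs have $O(\log n)$ bits. We count such a value as one message, which affects only constant factors.

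\subsection{Observations and Toolbox}\label{subsec:toolbox}

All our communication follows schedules that are fixed before the values are known.

\begin{lemma}[Redistribution; see \cite{rect,gsv}]\label{lem:route}
Suppose the sender and receiver of each message are public, and every machine has at most $h$ messages to send and at most $h$ to receive. Then $h$ rounds suffice.
\end{lemma}
\begin{proof}
By K\H{o}nig's theorem, a bipartite multigraph of maximum degree at most $h$ is a union of $h$ matchings. Use one matching per round.
\end{proof}

\paragraph{Tensors.}
A \emph{tensor} is a four-linear form with integer coefficients. Its four sets of variables are its \emph{legs}, named $a,b,c,t$. We write $S\le T$, and call $S$ a \emph{restriction} of $T$, if integer linear substitutions within each leg turn $T$ into $S$. The direct sum $S\oplus T$ is the sum on disjoint variables. The product $S\otimes T$ is the Kronecker product, whose variables on each leg are pairs of variables.

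For a set $U$ of at least two legs, let
\[
\unit{r}_U=\sum_{i=1}^r\ \prod_{u\in U}u_i\prod_{v\notin U}v_1 .
\]
Thus the legs in $U$ share an index with $r$ values. We omit $U$ if it contains all four legs. Then $\unit r\otimes T$ is the direct sum of $r$ copies of $T$.

Let $\mathcal T$ consist of the zero tensor and all tensors $T\ge\unit1$. It contains every tensor with a coefficient equal to $1$, and from now on all tensors belong to $\mathcal T$. A \emph{character} is a map $\lambda\colon\mathcal T\to\mathbb R_{\ge0}$ that is additive under $\oplus$, multiplicative under $\otimes$, and monotone under $\le$, with $\lambda(\unit1)=1$.

\begin{lemma}[Duality \cite{str88}]\label{lem:duality}
If $\lambda(S)\le\lambda(T)$ for every character $\lambda$, then $S^{\otimes N}\le\unit{2^N}\otimes T^{\otimes N}$ for some $N\ge1$.
\end{lemma}
\begin{proof}
We use Strassen's theorem in the form of \cite[Corollary~2.4]{zuiddam}. It applies to any commutative semiring with a preorder such that (i) the natural numbers have their usual order, (ii) inequalities can be added and multiplied, and (iii) for all $S$ and all $T\ne0$ there is a natural number $r$ with $S\le rT$. It states that if $\lambda(S)\le\lambda(T)$ for all monotone homomorphisms $\lambda$ to $\mathbb R_{\ge0}$, then $S^N\le x_NT^N$ for natural numbers $x_N$ with $x_N^{1/N}\to1$.

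Up to mutual restriction, $\mathcal T$ is a commutative semiring in which $\unit r$ is the number $r$. Property (i) holds because $\unit r$, viewed as a matrix with one leg indexing the rows, has rank $r$. Property (ii) is immediate. For (iii), if $S$ has $r$ terms, then $S\le\unit r\le\unit r\otimes T$.
\end{proof}

We say that $T$ \emph{degenerates} to $S$ if substitutions with coefficients in the Laurent series ring $\Z((\xi))$ turn $T$ into $S$ plus terms with positive powers of $\xi$. Giving a variable \emph{degree} $e$ means multiplying it by $\xi^e$.

\begin{lemma}[Degeneration \cite{bini}]\label{lem:degeneration}
If $T$ degenerates to $S$, then $\lambda(S)\le\lambda(T)$ for every character $\lambda$.
\end{lemma}
\begin{proof}
Multiply the four substitutions by powers of $\xi$ so that they have no negative powers. They now produce $\xi^eS$ plus higher terms, for some $e\ge0$. In the $N$th tensor power, $S^{\otimes N}$ is the coefficient of $\xi^{eN}$. There are at most $(eN+1)^3$ ways to divide this exponent among the legs, and each gives a restriction of $T^{\otimes N}$. Hence $\lambda(S)^N\le(eN+1)^3\lambda(T)^N$. Take $N$th roots and let $N\to\infty$.
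\end{proof}

Fix a character $\lambda$ for the rest of this section. The function $r\mapsto\lambda(\unit r_U)$ is multiplicative and nondecreasing. Comparing $r^N$ with powers of two shows that
\[
\lambda(\unit r_U)=r^{\theta_U},\qquad\text{where }\theta_U=\log_2\lambda(\unit2_U)\in[0,1].
\]
We also set $\theta_{uu}=0$. We need two inequalities between these exponents.

\begin{lemma}[Triangle to diagonal \cite{str87}]\label{lem:triangle}
For distinct $u,v\in\{a,b,c\}$ we have $2\theta_{tuv}\le\theta_{tu}+\theta_{tv}+\theta_{uv}$.
\end{lemma}
\begin{proof}
Omitting the single variable of the fourth leg, we have
\[
\unit r_{tu}\otimes\unit r_{tv}\otimes\unit{2r}_{uv}=\sum_{i,j\in[r]}\ \sum_{k\in[2r]}t_{ij}u_{ik}v_{jk}.
\]
Give $t_{ij}$, $u_{ik}$, and $v_{jk}$ the degrees $(i+j)^2$, $k^2-2ik$, and $-2jk$. A term gets total degree $(i+j-k)^2$. The $r^2$ terms of degree zero share no variable on these three legs, so they form $\unit{r^2}_{tuv}$. Thus $r^{2\theta_{tuv}}\le2r^{\theta_{tu}+\theta_{tv}+\theta_{uv}}$ for all $r$. Let $r\to\infty$.
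\end{proof}

\begin{lemma}[Quadratic constraint; cf.\ \cite{zhou}]\label{lem:quadratic}
For every probability vector $(\mu_a,\mu_b,\mu_c,\mu_t)$,
\[
2\sum_{u}\sum_{v}\mu_u\mu_v\theta_{uv}\le1 .
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:quadratic}}

Nothing else from this subsection is used later. The separation argument and the two splittings below are four-leg versions of those in \cite{openai}; see \cite{uznanski} for the three-leg versions in coordinates.

Let $\vs=(s_a,s_b,s_c,s_t)$ be a vector of positive integers with sum $|\vs|$. For a leg $o$, with other legs $u,u',u''$, define
\[
P_o(\vs)=\sum_{0\le i<s_u}\ \sum_{0\le j<s_{u'}}\ \sum_{0\le k<s_{u''}}u_i\,u'_j\,u''_k\,o_{i+j+k},
\qquad y_o(\vs)=\ln\lambda(P_o(\vs)).
\]
This tensor multiplies three polynomials with $s_u$, $s_{u'}$, and $s_{u''}$ coefficients, and $o$ is its output leg. It does not depend on $s_o$.

We can compute the product by evaluating at $1,\xi,\dots,\xi^{|\vs|-1}$ and interpolating, because the differences of these points are units of $\Z((\xi))$. So $\unit{|\vs|}$ degenerates to $P_o(\vs)$, and
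\begin{equation}\label{eq:interpolation}
0\le y_o(\vs)\le\ln|\vs| .
\end{equation}
We will show that the values $y_o$ would grow faster than this if the constraint failed.

Call a sum $T=T_0+\dots+T_{M-1}$ of nonzero tensors \emph{split on $u,v$} if no variable of leg $u$ or leg $v$ occurs in two summands. Every subsum is then a restriction of $T$.

\begin{lemma}[Separation]\label{lem:separation}
If $T=\sum_hT_h$ is split on $u,v$ and $\theta=\theta_{uv}>0$, then $\lambda(T)^{1/\theta}\ge\sum_h\lambda(T_h)^{1/\theta}$.
\end{lemma}
\begin{proof}
Let $u',u''$ be the other two legs, and let
\[
R=\sum_{0\le g,g'<M}\ \sum_{0\le k<3M}u'_g\,u''_{g'}\,u_k\,v_{g+g'+k}.
\]
By \eqref{eq:interpolation}, $\lambda(R)\le6M$. In $T\otimes R$, each variable of leg $u$ or $v$ belongs to a single summand $h$. On leg $u$ keep the variables whose $R$-index is $i-2h+2M$ with $0\le i<M$. On leg $v$ keep those whose $R$-index is $j+2M$ with $0\le j<M$. Set the other variables of these legs to zero. The remaining terms are those with $g+g'-2h=j-i$.

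Give the variables of $u',u'',u,v$ the degrees $g^2$, $g'^2$, $2hi-2h^2$, and $-2hj$. A remaining term gets total degree $(g-h)^2+(g'-h)^2$. The terms of degree zero have $g=g'=h$ and $i=j$, so they form $\bigoplus_hT_h\otimes\unit M_{uv}$. Hence $6M\lambda(T)\ge M^\theta\sum_h\lambda(T_h)$, and
\begin{equation}\label{eq:weak}
6\lambda(T)\ge M^\theta\min_h\lambda(T_h).
\end{equation}

The expansion of $T^{\otimes N}$ is also split on $u,v$. Apply \eqref{eq:weak} to the subsum of those products that use each $T_h$ exactly $N_h$ times. This gives
\[
\binom{N}{N_0,\dots,N_{M-1}}\prod_h\lambda(T_h)^{N_h/\theta}\le6^{1/\theta}\lambda(T)^{N/\theta}.
\]
Sum over the at most $(N+1)^M$ choices of $(N_h)$. The left side becomes $(\sum_h\lambda(T_h)^{1/\theta})^N$. Take $N$th roots and let $N\to\infty$.
\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
Let $\ve_v$ be the unit vector of leg $v$. For all $\vs$ and all legs $o,v$,
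\[
|\vs|\,\bigl(y_o(\vs+\ve_v)-y_o(\vs)\bigr)\ge2\theta_{ov}+y_v(\vs)-y_o(\vs).
\]
\end{lemma}
\begin{proof}
If $o=v$, both sides vanish. Assume $o\ne v$, and put $\theta=\theta_{ov}$. Let $T(\ell)$ be $P_o(\vs)$ with $s_v$ replaced by $\ell$. It multiplies a polynomial $f(Z)$ with $\ell$ coefficients by the product $g(Z)$ of the other two inputs. The degree of $g$ is at most $r=|\vs|-s_o-s_v-2$.

\paragraph{First splitting.}
Let $\ell\ge2$. The tensor $T(\ell)\otimes\unit2_{ov}$ maps $(f_0,f_1)$ to $(H_0,H_1)=(f_0g,f_1g)$. Use the coordinates
\[
f_+=f_0+Zf_1,\quad f_-=f_1\bmod Z^{\ell-1},\quad
H_+=H_0+ZH_1,\quad H_-=H_1\bmod Z^{\ell+r-1}.
\]
This change is invertible over $\Z$. Indeed, $f_1=f_-+\gamma Z^{\ell-1}$, where $\gamma$ is the coefficient of $Z^\ell$ in $f_+$, and similarly for $H_1$. In the new coordinates,
\[
H_+=f_+g,\qquad H_-=f_-g+\gamma\,(Z^{\ell-1}g\bmod Z^{\ell+r-1}).
\]
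Replace $f_-$ by $\xi^{-1}f_-$ and multiply $H_-$ by $\xi$. Only the term containing $\gamma$ gains a factor $\xi$. So $T(\ell)\otimes\unit2_{ov}$ degenerates to a sum of $T(\ell+1)$ and $T(\ell-1)$ that is split on $o,v$.

\paragraph{Second splitting.}
Put $\ell_0=s_v+1$ and $D=\ell_0+r+s_o=|\vs|-1$. For $M\ge1$, each term of $T(MD)$ contains $v_io_{i+\rho}$ for some $0\le\rho\le r$. Set $o_k=0$ for $k\ge MD$. Divide the indices of both legs into $M$ periods of length $D$, and divide each period as follows:
\[
\begin{array}{c|cc}
&\text{early}&\text{late}\\\hline
v&[0,\ell_0)&[\ell_0,D)\\
o&[0,\ell_0+r)&[\ell_0+r,D)
\end{array}
\]
An early $v$-index meets only early $o$-indices of its own period. A late $o$-index meets only late $v$-indices of its own period. Give late $v$-variables degree $1$ and late $o$-variables degree $-1$. The terms that are late in $v$ and early in $o$ get degree $1$, and all others get degree $0$.

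The early part of a period is a copy of $T(\ell_0)$. In the late part, the $o$-index $\ell_0+r+k$, where $0\le k<s_o$, meets the $v$-index $\ell_0+k+(r-\rho)$. After reversing the coefficients of the other two inputs, this part is $P_v(\vs)$. So $T(MD)$ degenerates to a sum of $M$ copies of $T(\ell_0)$ and $M$ copies of $P_v(\vs)$ that is split on $o,v$.

\paragraph{Combining the splittings.}
Write $y^+=y_o(\vs+\ve_v)=\ln\lambda(T(\ell_0))$. By restriction, $y^+\ge y_o(\vs)$.

If $\theta=0$, the first splitting shows that $\lambda(T(\ell))$ is nonincreasing for $\ell\ge2$. The second then gives $y^+\ge\ln\lambda(T(D))\ge y_v(\vs)$, and the claim follows.

If $\theta>0$, put $\Phi(\ell)=\lambda(T(\ell))^{1/\theta}$ and $\Psi=\lambda(P_v(\vs))^{1/\theta}$. By Lemma~\ref{lem:separation}, the splittings give
\[
2\Phi(\ell)\ge\Phi(\ell+1)+\Phi(\ell-1),\qquad \Phi(MD)\ge M(\Phi(\ell_0)+\Psi).
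\]
So $\Phi$ is concave, and letting $M\to\infty$ shows that each of its increments is at least $(\Phi(\ell_0)+\Psi)/D$. Using $\ln x\le x-1$ twice, we get
\[
D\ln\frac{\Phi(\ell_0)}{\Phi(\ell_0-1)}
\ge D\Bigl(1-\frac{\Phi(\ell_0-1)}{\Phi(\ell_0)}\Bigr)
\ge1+\frac{\Psi}{\Phi(\ell_0)}
\ge2+\ln\frac{\Psi}{\Phi(\ell_0)} .
\]
Multiplying by $\theta$ gives $D(y^+-y_o(\vs))\ge2\theta+y_v(\vs)-y^+$. Add $y^+-y_o(\vs)$ to both sides.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quadratic}]
Let $\Theta=2\sum_{o,v}\mu_o\mu_v\theta_{ov}$ and $Y(\vs)=\sum_o\mu_oy_o(\vs)$. Multiply the inequality of Lemma~\ref{lem:growth} by $\mu_o\mu_v$ and sum over $o$ and $v$. The differences $y_v-y_o$ cancel, which leaves
\[
\sum_v\mu_v\bigl(Y(\vs+\ve_v)-Y(\vs)\bigr)\ge\Theta/|\vs| .
\]
So we can always increase some coordinate by one and gain at least $\Theta/|\vs|$. Starting from $(1,1,1,1)$, for every $N\ge4$ we reach a vector with $|\vs|=N$ and $Y(\vs)\ge\Theta\ln(N/4)$. By \eqref{eq:interpolation}, $Y(\vs)\le\ln N$. Letting $N\to\infty$ gives $\Theta\le1$.
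\end{proof}

\section{Faster Multiplication with Support over Rings}\label{sec:ub}

We now state the main result, outline the algorithm, and give the proof. The function $\tau$ is defined in \eqref{eq:tau}.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$, and write $d=n^\alpha$. Over any ring whose values fit in messages, uniformly sparse matrix multiplication can be solved deterministically in $O(n^{\tau(\alpha)+\varepsilon})$ rounds of the supported low-bandwidth model. The hidden constant does not depend on $\alpha$.
\end{theorem}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, there is a constant $\eta>0$ such that $O(d^{3/2-\eta})$ rounds suffice for all $d\ge n^{0.351}$. Moreover, $O(d^{1.301})$ rounds suffice for $d\ge n^{1/2}$, and $O(d^{1.189})$ rounds suffice for $d\ge n^{2/3}$. The theorem and these bounds also hold over every fixed finite semiring.
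\end{corollary}

\subsection{Overview}

A \emph{weighted product of side $q$} takes two $q\times q$ arrays $a,b$ of ring elements and public weights $t_{xyz}\in\{0,1\}$. Its outputs are
\[
\sum_{y\in[q]}t_{xyz}\,a_{xy}b_{yz},\qquad x,z\in[q].
\]
A \emph{job of size $w$} is a bilinear map with public integer coefficients that takes two vectors of length $w$ and returns one. A single machine can do any such job with $O(w)$ messages. With the coefficients as the fourth leg, these two tasks have the tensors
\begin{align*}
W_q&=\sum_{x,y,z\in[q]}a_{xy}b_{yz}c_{xz}t_{xyz}=\unit q_{tac}\otimes\unit q_{tab}\otimes\unit q_{tbc},\\
J_w&=\sum_{i,j,k\in[w]}a_ib_jc_kt_{ijk}=\unit w_{ta}\otimes\unit w_{tb}\otimes\unit w_{tc}.
\end{align*}
In both, the outputs are the coefficients of the $c$-variables.

\paragraph{Step 1. Pack the entries.}
We color the indices with about $\sqrt{nd}$ colors so that few marked positions receive any one pair of colors. This turns the instance into $O(\log^6n)$ weighted products of side about $\sqrt{nd}$.

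\paragraph{Step 2. Split a weighted product into jobs.}
We find integers with $W_q\le\unit p\otimes J_w$. This is one identity that works for all weights, and it reduces a weighted product to $p$ jobs. Its powers reduce side $\sqrt{nd}$ to about $n$ jobs of size about $n^{\tau(\alpha)}$.

\paragraph{Step 3. Run the jobs.}
The machines encode the arrays, do their jobs, and decode the results. Encoding and decoding are Kronecker powers of fixed matrices, so they cost only a logarithmic factor more than moving the data once.

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Step 1. Pack the entries.}

Let $K=\lceil\sqrt{nd}\,\rceil$, so that $d\le K\le n$. Take three colorings $\phi_1,\phi_2,\phi_3\colon[n]\to[K]$. The \emph{cell} of $(i,j)\in\bar A$ is $(\phi_1(i),\phi_2(j))$. Likewise, the cell of $(j,k)\in\bar B$ is $(\phi_2(j),\phi_3(k))$, and the cell of $(i,k)\in\bar X$ is $(\phi_1(i),\phi_3(k))$.

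\begin{lemma}[balanced cells]\label{lem:cells}
Without communication, the machines can agree on colorings for which each mask has $O(\log^2n)$ marked positions in every cell.
\end{lemma}
\begin{proof}
Choose all colors independently and uniformly, and put $\ell=6\lceil\log_2n\rceil$. By the Chernoff bound, a sum of independent indicators with mean at most $h/6$ reaches $h$ with probability at most $2^{-h}$. Consider the mask $\bar A$. For fixed $x,y\in[K]$ and $j\in[n]$, each of the following fails with probability at most $2^{-\ell}\le n^{-6}$.
\begin{enumerate}
\item At most $\ell n/K$ rows have color $x$. Here the mean is $n/K\ge1$.
\item Column $j$ has at most $\ell$ marked positions in rows of color $x$. Here the mean is at most $d/K\le1$.
\item If the first statement holds for $x$, then at most $6\ell$ columns of color $y$ have a marked position in a row of color $x$. To see this, condition on $\phi_1$. At most $\ell nd/K$ columns have such a position, so the mean is at most $\ell nd/K^2\le\ell$.
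\end{enumerate}
If all statements hold, each cell has at most $6\ell^2$ positions of $\bar A$. The same argument applies to $\bar B$ and $\bar X$. There are at most $9n^2$ statements in total, and $9n^{-4}<1$, so suitable colorings exist. Every machine selects the lexicographically first suitable triple.
\end{proof}

\begin{lemma}[packing]\label{lem:packing}
The instance reduces to $O(\log^6n)$ weighted products of side $K$, in the following sense. In each product, the arrays consist of zeros and of input entries, each used at most once. Each requested entry of $X$ is a sum of at most one output of each product, and different entries use different outputs. The weights and all these correspondences depend only on the masks.
\end{lemma}
\begin{proof}
Within each cell, number the positions of each mask by $1,2,\dots$; all numbers are $O(\log^2n)$. We form one weighted product for each triple $(r_1,r_2,r_3)$ of numbers. Let $a_{xy}$ be the entry of $A$ with number $r_1$ in cell $(x,y)$, and let $b_{yz}$ be the entry of $B$ with number $r_2$ in cell $(y,z)$. Missing entries are zero. Assign the output $(x,z)$ to the position of $\bar X$ with number $r_3$ in cell $(x,z)$, if there is one.

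Set $t_{xyz}=1$ if these three positions exist and have the form $(i,j)$, $(j,k)$, $(i,k)$. Otherwise set $t_{xyz}=0$. Every term of weight one is then a term $A_{ij}B_{jk}$ of the entry $X_{ik}$ to which it is assigned. Conversely, three marked positions $(i,j)$, $(j,k)$, $(i,k)$ determine their numbers and their colors. So their term occurs exactly once.
\end{proof}

\subsubsection{Step 2. Split a weighted product into jobs.}

The trade-off between the size and the number of jobs is given by
\[
\pi(\beta)=
\begin{cases}
\frac18(5-2\beta)^2&\text{if }\frac12\le\beta\le1,\\[2pt]
\frac98(2-\beta)&\text{if }1\le\beta\le2.
\end{cases}
\]

\begin{lemma}[splitting identity]\label{lem:identity}
For all $\beta\in[\frac12,2]$ and $\delta>0$ there are positive integers $q\ge2$, $p$, and $w$ such that
\[
W_q\le\unit p\otimes J_w,\qquad p\le q^{\pi(\beta)+\delta},\qquad w\le q^{\beta+\delta}.
\]
\end{lemma}
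\begin{proof}
Fix a character $\lambda$, and put
\[
E=\theta_{ta}+\theta_{tb}+\theta_{tc},\qquad
F=\theta_{ab}+\theta_{bc}+\theta_{ac},\qquad
G=\theta_{tab}+\theta_{tbc}+\theta_{tac}.
\]
Then $\lambda(J_w)=w^E$ and $\lambda(W_q)=q^G$ for all $w$ and $q$. We claim that
\begin{equation}\label{eq:key}
G\le\beta E+\pi(\beta).
\end{equation}

First let $\beta\le1$. Summing Lemma~\ref{lem:triangle} over the three pairs gives $G\le E+F/2$. Apply Lemma~\ref{lem:quadratic} with
\[
\mu_a=\mu_b=\mu_c=\frac1{5-2\beta},\qquad\mu_t=\frac{2-2\beta}{5-2\beta}.
\]
This gives $4\bigl(F+(2-2\beta)E\bigr)\le(5-2\beta)^2$. Therefore
\[
G-\beta E\le F/2+(1-\beta)E\le(5-2\beta)^2/8 .
\]

Now let $\beta\ge1$. We have just shown that $G\le E+9/8$. Also $\unit r_{tuv}\le\unit r_{tu}\otimes\unit r_{tv}$, by setting $t_{ij}=0$ for $i\ne j$, and hence $G\le2E$. Adding these two bounds with the coefficients $2-\beta$ and $\beta-1$ proves \eqref{eq:key}.

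Choose an integer $q_0$ with $q_0^\delta\ge4$, and put $p_0=\lceil q_0^{\pi(\beta)}\rceil$ and $w_0=\lceil q_0^\beta\rceil$. By \eqref{eq:key} and $E\ge0$, every character satisfies
\[
\lambda(W_{q_0})=q_0^G\le p_0w_0^E=\lambda(\unit{p_0}\otimes J_{w_0}).
\]
Both $W_q$ and $J_w$ are multiplicative in their subscripts, up to renaming variables. So Lemma~\ref{lem:duality} gives the restriction with $q=q_0^N$, $p=(2p_0)^N$, and $w=w_0^N$ for some $N\ge1$. The size bounds follow from $2p_0\le4q_0^{\pi(\beta)}$ and $w_0\le2q_0^\beta$.
\end{proof}

For $d<n^{7/9}$ we will use $\beta<1$, where $\mu_t>0$ and all four legs take part in the constraint. The choice $\mu_t=0$ gives only $F\le9/4$, which is the bound for ordinary matrix multiplication.

\subsubsection{Step 3. Run the jobs.}

We say that a vector of length $N$ is \emph{spread evenly} if its coordinates are assigned cyclically to the machines, so that each holds at most $\lceil N/n\rceil$ of them.

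\begin{lemma}[running the jobs]\label{lem:run}
Fix $q,p,w$ with $W_q\le\unit p\otimes J_w$, and let $1\le m=O(\log n)$. A weighted product of side $q^m$, with inputs and outputs spread evenly, can be computed in
\[
O\Bigl(w^m+m\Bigl(1+\frac{q^{2m}+(pw)^m}{n}\Bigr)\Bigr)
\]
rounds over any ring whose values fit in messages.
\end{lemma}
\begin{proof}
The restriction consists of integer matrices $U_a,U_b,U_c$ of size $pw\times q^2$ and an integer matrix $U_t$ of size $pw^3\times q^3$. Their $m$th Kronecker powers turn $\unit{p^m}\otimes J_{w^m}$ into $W_{q^m}$. View the arrays as vectors, and put
\[
\hat a=U_a^{\otimes m}a,\qquad\hat b=U_b^{\otimes m}b,\qquad\hat t=U_t^{\otimes m}t .
\]
Job $h\in[p^m]$ computes
\begin{equation}\label{eq:job}
\hat c_{hk}=\sum_{i,j\in[w^m]}\hat t_{hijk}\,\hat a_{hi}\hat b_{hj},\qquad k\in[w^m].
\end{equation}
Comparing the coefficients of the $c$-variables in the restriction shows that the outputs of the weighted product are $(U_c^{\mathsf T})^{\otimes m}\hat c$. This is an identity between bilinear expressions with integer coefficients, and entries of $a$ always stand to the left of entries of $b$. It therefore holds in every ring.

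\paragraph{Encoding and decoding.}
The weights are public, so every machine computes all of $\hat t$ locally. To compute $\hat a$, we apply the $m$ Kronecker factors one at a time and keep every intermediate vector spread evenly. After $i$ stages the vector has length
\[
(pw)^iq^{2(m-i)}\le N,\qquad\text{where }N=q^{2m}+(pw)^m .
\]
In each stage, a new coordinate depends on at most $q^2$ old ones, and an old coordinate is needed for at most $pw$ new ones. These are constants. So every machine sends and receives $O(1+N/n)$ values on a public schedule, and by Lemma~\ref{lem:route} the stage takes $O(1+N/n)$ rounds. We compute $\hat b$ in the same way. Decoding runs the transposed stages of $U_c^{\otimes m}$ in reverse order, at the same cost.

\paragraph{Doing the jobs.}
Give each machine at most $\lceil p^m/n\rceil$ jobs. For each of them it receives $2w^m$ values, evaluates \eqref{eq:job}, and sends out $w^m$ values so that $\hat c$ is spread evenly. By Lemma~\ref{lem:route} this takes $O(w^m+N/n)$ rounds.

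\paragraph{Message size.}
The four matrices are fixed and $m=O(\log n)$. So all Kronecker powers above have dimensions and entries bounded by $n^{O(1)}$. Every message is therefore an integer combination of the kind allowed in Section~\ref{subsec:definitions}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $0<\delta\le\varepsilon/4$ such that $1/\delta$ is an integer. Round $\alpha$ up to a multiple $\alpha'\in[0,1]$ of $\delta$. The slope of $\tau$ is at most $1$, so $\tau(\alpha')\le\tau(\alpha)+\delta$. Put
\[
\beta=\frac{2\tau(\alpha')}{1+\alpha'}=
\begin{cases}
\frac52-\frac2{\sqrt{1+\alpha'}}\ \in[\frac12,1]&\text{if }\alpha'\le\frac79,\\[4pt]
2-\frac{16}{9(1+\alpha')}\ \in[1,\frac{10}9]&\text{if }\alpha'\ge\frac79.
\end{cases}
\]
In both cases $\pi(\beta)=2/(1+\alpha')$. Take $q,p,w$ from Lemma~\ref{lem:identity}. There are finitely many values of $\alpha'$, so finitely many identities suffice, and we build them into the algorithm.

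Let $m$ be the least integer with $q^m\ge n^{(1+\alpha')/2}$. Then $q^m\ge K$, and
\[
q^{2m}=O(n^{1+\alpha'}),\qquad p^m=O(n^{1+\delta}),\qquad w^m=O(n^{\tau(\alpha')+\delta}).
\]
Pad the weighted products of Lemma~\ref{lem:packing} with zeros to side $q^m$, and process them one after another. For one product, spreading the inputs and delivering the outputs to their holders takes $O(d+q^{2m}/n)=O(n^{\alpha'})$ rounds by Lemma~\ref{lem:route}. Since $\tau(\alpha')\ge\alpha'$, Lemma~\ref{lem:run} bounds the whole cost of one product by $O(n^{\tau(\alpha')+2\delta}\log n)$ rounds. The output holders add up their results locally. The total is
\[
O(n^{\tau(\alpha)+3\delta}\log^7n)=O(n^{\tau(\alpha)+\varepsilon}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The function $\tau(\alpha)-\alpha$ is nonincreasing, with values between $1/9$ and $1/4$. So $\tau(\alpha)/\alpha$ is decreasing on $(0,1]$. For $\alpha\le7/9$, the inequality $\tau(\alpha)<\frac32\alpha$ is equivalent to $5-\alpha<4\sqrt{1+\alpha}$, and hence to $\alpha>13-4\sqrt{10}$. This holds at $\alpha=0.351$. The ratio $\tau(\alpha)/\alpha$ is less than $1.3006$ at $\alpha=1/2$ and less than $1.1886$ at $\alpha=2/3$. The three bounds follow by taking $\varepsilon$ small enough.

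Now consider a fixed finite semiring. For each pair $(\sigma,\sigma')$ of its elements, take the zero-one matrices that indicate the marked entries with $A_{ij}=\sigma$ and with $B_{jk}=\sigma'$, and multiply them over $\Z$ with output mask $\bar X$. After these $O(1)$ runs, the holder of $(i,k)$ knows how many terms of $X_{ik}$ have each pair of factors. This determines $X_{ik}$.
\end{proof}

\paragraph{The limit of the method.}
View a tensor as a matrix whose rows are indexed by pairs of an $a$-variable and a $b$-variable. Restrictions cannot increase the rank of this matrix. The rank is $q^3$ for $W_q$ and $pw^2$ for $\unit p\otimes J_w$. So any identity $W_q\le\unit p\otimes J_w$ with $q\ge\sqrt{nd}$ has $pw^2\ge(nd)^{3/2}$. Handing out its jobs as in Step~3 takes at least
\[
\max\{w,\,pw/n\}\ge\sqrt{pw^2/n}\ge n^{1/4}d^{3/4}
\]
rounds, up to a constant factor. This is at least $d^{3/2}$ when $d\le n^{1/3}$. It is a limit of our scheme, and not a lower bound for the problem.

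\section*{AI Methodology}
This paper, including its proofs, was produced by the AI model Claude. The proofs have not been checked with a proof assistant.

\end{document}
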